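# Algebraic Integers, Graph Laplacians, and the Community Eigenvector

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse stochastic block model, the Fiedler vector of the unnormalized Laplacian can be captured by vertices of low degree. We ask whether another eigenvector then approximates the vector of community labels. For edge probabilities $p=\alpha\log n/n$ and $q=\beta\log n/n$, the answer depends on the fractional part of $nq$. For every $\alpha>\beta>0$, such an eigenvector exists along a set of sizes $n$ of density one. It exists along all $n$ if an explicit exponent $I(\alpha,\beta)$ exceeds $1/2$. If $I<1/2$, it dissolves into polynomially many eigenvectors whenever $nq-2q/(p-q)$ is close to an eigenvalue of a tree with integer vertex weights and fewer than $1/(2I)$ vertices. This bound on the tree is sharp. As $I\to0$, the exceptional values exhaust the totally real algebraic integers.

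## 1 Introduction

Spectral methods for community detection assume that some eigenvector of a matrix built from the network resembles the vector of labels. For the unnormalized Laplacian $L=D-A$, the usual candidate is the Fiedler vector. This candidate is fragile in sparse networks, because a vertex of small degree produces a small eigenvalue of its own. One might expect that the informative eigenvector is then merely pushed further up the spectrum.

We test this expectation in the stochastic block model $\mathcal G(n,p,q)$. There are two communities of $n/2$ vertices, with labels $\sigma_x=\pm1$. Edges appear independently, with probability $p=\alpha\log n/n$ inside a community and $q=\beta\log n/n$ across. The constants $\alpha>\beta>0$ are fixed. Put $\phi=\sigma/\sqrt n$.

Deng, Ling and Strohmer [5] proved that the signs of the Fiedler vector recover $\sigma$ exactly when $\sqrt\alpha-\sqrt\beta>\sqrt2$. Along the way they showed that this vector is close to $\phi$ under their weaker condition (A1). That condition says that the positive number

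$$I=\frac{\alpha-\beta}{2}-\beta\log\frac{\alpha+\beta}{2\beta}$$

exceeds $1$. The eigenvalue of $\mathbb EL$ at $\phi$ is $nq$, and a vertex has degree at most $nq$ with probability $n^{-I+o(1)}$. So for $I<1$, polynomially many vertices compete with $\phi$. In experiments below the exact recovery threshold, the authors of [5] noticed that the eigenvector agreeing with the communities is often not the Fiedler vector. This suggests a question: *when $I<1$, does $L$ have any eigenvector close to $\phi$?*

The answer is arithmetic. Take $\alpha=3$ and $\beta=1$. If $\log n$ stays away from the integers, then with high probability some eigenvector equals $\phi+o(1)$. If $n$ is the even integer nearest to $e^j$ and $j\to\infty$, then with high probability every eigenvector is asymptotically orthogonal to $\phi$.

### 1.1 Related work and our contributions

For the adjacency matrix, the second eigenvector is close to $\phi$ for all $\alpha>\beta$ [10], and its misclassification rate is known [1, 14]. For $L$, the guarantee in [5] needs the informative eigenvalue to lie below all degrees. A similar condition appears in the consistency theory of von Luxburg, Belkin and Bousquet [11]. Kawamoto and Kabashima [9] studied localization of the Fiedler vector by methods of statistical physics.

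Two papers on Erdős–Rényi graphs are closest in technique. Ducatez and Rivier [6] approximate the small Laplacian eigenvalues by those of trees of low-degree vertices, and our Lemma 5.1 is a reduction of that kind. Alt, Ducatez and Knowles [4] prove localization of the extreme $n^{\gamma}$ adjacency eigenvectors for $\gamma<1/24$. We borrow two of their ideas: deleting the localization centres, and propagating anticoncentration through the levels of a neighbourhood.

The dissolution of one state coupled to many others is classical in physics [7]. Rigorous forms of resonant delocalization appear in [2, 3]. We also use Wegner's averaging argument [13] and Salez's description of tree eigenvalues [12].

Our contribution is a sharp threshold for the existence of the community eigenvector when the eigengap of [5] is absent. To our knowledge, neither its survival nor its dissolution had been proved for any $I<1$. The main new tool is a two-sided small-ball estimate for sums of diagonal resolvent entries. It is sharp up to a factor $n^{o(1)}$ at every scale $n^{-a}$ with $a<1/2$.

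### 1.2 Organization of the paper

Section 2 collects facts about tree eigenvalues, low-degree vertices and perturbations. Section 3 states the results and the steps leading to them. Section 4 works out an example and lists the cases left open. Section 5 contains the proofs.

### 1.3 Notation

The vertex set is $V=V_+\cup V_-$, and $d_x$ is the degree of $x$. Loops do not affect $L$ and are omitted. Set

$$d=\frac{n(p+q)}2,\qquad \mu=\frac{n(p-q)}2,\qquad b=nq=d-\mu,\qquad \rho=\frac b\mu,$$

$$\theta_n=b-\rho,\qquad \lambda_*=b-2\rho,\qquad A^*=\frac{d\,\mathbf 1\mathbf 1^\top+\mu\,\sigma\sigma^\top}{n},\qquad W=A-A^*.$$

We write $1_x$ for a coordinate vector, $M_{UU'}$ for a submatrix, and $M_U=M_{UU}$. The Laplacian of the graph induced on $U$ is $L[U]$. Vectors are extended by zero, and scalars stand for multiples of the identity.

The constants $c,C>0$ do not depend on $n$. All $o(\cdot)$ terms are uniform over vertices, sets and spectral parameters. "W.h.p." means with probability $1-o(1)$. We often use that $(C\log^2d)^r=n^{o(1)}$ for $r\le\log n/\log d$.

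## 2 Preliminaries

### 2.1 Tree eigenvalues

Let $s(\theta)$ be the least number of vertices of a tree $T$ such that $\theta$ is an eigenvalue of $\operatorname{diag}(\nu)-A_T$ for some $\nu\in\mathbb Z^T$. Here $A_T$ is the adjacency matrix of $T$. Put $s(\theta)=\infty$ if there is no such tree.

The function $s$ has period $1$, and $s(\theta)=1$ exactly when $\theta\in\mathbb Z$. Salez [12] proved that every totally real algebraic integer is an adjacency eigenvalue of a tree. Hence $s(\theta)<\infty$ if and only if $\theta$ is a totally real algebraic integer.

**Lemma 2.1.** *Let $T$ be a tree with $|T|<s(\theta)$. Let $t_n\in\mathbb R^T$, and suppose that every finite limit point of every coordinate lies in $\mathbb Z-\theta$. Then $\|(\operatorname{diag}(t_n)-A_T)^{-1}\|=O(1)$ for large $n$. In particular, $\{\theta:s(\theta)\le j\}$ is closed for every $j$.*

### 2.2 The core and its clusters

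Let $k=\lceil b+d/\log d\rceil$. The *core* $K$ is what remains after repeatedly deleting vertices of current degree less than $k$. Put $K_\pm=K\cap V_\pm$ and $Z=V\setminus K$. The connected components of $Z$ are called *clusters*.

**Lemma 2.2.** *There is a constant $C_0\ge4$ such that the following hold with probability $1-O(n^{-c})$.*

1. *$\|W\|\le C\sqrt d$ and $\max_xd_x\le Cd$.*
2. *Every vertex has at most $\sqrt d$ neighbours $x$ with $|d_x-d|>d^{0.9}$.*
3. *Every cluster has at most $C_0$ vertices, $|Z|\le n^{1-I/2}$, and no vertex of $Z$ lies on a cycle of length at most $C_0$.*
4. *Every connected set of at most $\log n/\log d$ vertices contains at most $C$ vertices of $Z$.*

*For fixed $j$, the expected number of clusters of size $j$ is at most $n^{1-jI+o(1)}$.*

Given $s\in\mathbb N\cup\{\infty\}$, let $S$ be the union of the clusters with at least $s$ vertices, and let $V'=V\setminus S$. Let $\mathcal N$ be the set of edges between $S$ and $V'$. Each $e\in\mathcal N$ has an endpoint $x(e)\in K$.

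Let $\mathcal F$ be generated by $K$, $S$, the edges outside $\mathcal N$, and the numbers of neighbours of each $v\in S$ in $K_+$ and in $K_-$.

**Lemma 2.3.** *Given $\mathcal F$, the neighbourhoods of the vertices of $S$ in $K_+$ and $K_-$ are independent uniform subsets of the prescribed sizes.*

We list the edges from each $v\in S$ to $K_\pm$ in random order. Then $\mathcal N$ is an $\mathcal F$-measurable index set, and only the endpoints $x(e)$ remain random.

### 2.3 Perturbation theory

We use two standard facts about symmetric matrices.

- If a matrix has no eigenvalue in an interval, then a rank-one perturbation of it has at most one there.
- The projection of $w$ onto the eigenvectors of $M$ with eigenvalues outside $[\lambda-t,\lambda+t]$ has norm at most $\|(M-\lambda)w\|/t$.

The next identity holds for any graph and any partition $S\sqcup V'$ of its vertices. Let $Q$ and $P$ be the $0/1$ incidence matrices of $S$ and $V'$ with the cut edges $\mathcal N$. Put $B=\binom{Q}{-P}$, so that $L=(L[S]\oplus L[V'])+BB^\top$.

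**Lemma 2.4.** *Let $\hat u\in\mathbb R^{V'}$ and $z\in\mathbb C$ be such that $R=(L[V']+\hat u\hat u^\top-z)^{-1}$ exists. Put*

$$\mathcal M=\begin{pmatrix}L[S]-z&Q\\ Q^\top&-1-P^\top RP\end{pmatrix}.$$

*Then $(L+\hat u\hat u^\top-z)w=y+B\gamma$ if and only if some $f\in\mathbb C^{\mathcal N}$ satisfies*

$$w_{V'}=R(y_{V'}+Pf),\qquad \mathcal M\binom{w_S}{f}=\binom{y_S}{P^\top Ry_{V'}+\gamma}.$$

## 3 Main results

**Theorem 3.1.** *Fix $\alpha>\beta>0$ and $\theta\in\mathbb R$, and put $J=s(\theta)I$. Let $n\to\infty$ along even integers with $\operatorname{dist}(\theta_n-\theta,\mathbb Z)\to0$.*

*(i) (Survival.) Suppose $J>1/2$. Then w.h.p. $L$ has a simple eigenvalue $\lambda_*+O(d^{-0.9})$ with a unit eigenvector $u$ satisfying $\|u-\phi\|=O(d^{-0.4})$.*

*(ii) (Dissolution.) Suppose $J<1/2$ and $\operatorname{dist}(\theta_n-\theta,\mathbb Z)=o(d^{-1/2})$. Then there is $c>0$ such that, w.h.p., the projection of $\phi$ onto the span of any $n^c$ eigenvectors of $L$ has norm $O(d^{-0.4})$.*

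Let $\mathrm{ov}_n$ be the maximum of $\langle u,\phi\rangle^2$ over all unit eigenvectors of $L$. The limits below are in probability.

**Corollary 3.2.**

*(i) If $I>1/2$, then $\mathrm{ov}_n\to1$. If $I<1/2$, then $\mathrm{ov}_n\to0$ along a subsequence.*

*(ii) For every $\alpha>\beta>0$, we have $\mathrm{ov}_n\to1$ along a set of density one in the even integers.*

*(iii) A real number $\theta$ is a totally real algebraic integer if and only if, for some $\alpha>\beta>0$, there is a sequence along which $\theta_n\to\theta \pmod 1$ and $\mathrm{ov}_n\to0$.*

Here is a heuristic explanation. Second-order perturbation moves the community eigenvalue from $b$ to $b-2\rho$. It moves the eigenvalues of a cluster with degrees near $b$ down by only $\rho$. The two meet when $\theta_n$ is an eigenvalue of the cluster's weighted tree, and there are about $n^{1-J}$ such clusters. Each couples to $\phi$ with strength $n^{-1/2}$, while their eigenvalues are about $n^{-(1-J)}$ apart. The coupling wins exactly when $J<1/2$.

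We now give the rigorous steps. Throughout, $s=s(\theta)$ and $n$ runs along a sequence as in the theorem. By Lemma 2.2, w.h.p.

$$|S|+|\mathcal N|\le n^{1-J+o(1)}.\tag{3.1}$$

### 3.1 The pruned graph

Clusters with fewer than $s$ vertices cannot resonate, so deleting $S$ opens a spectral gap. Let $L'=L[V']$ and $\mathcal W=[\lambda_*-d^{-0.8},\lambda_*+d^{-0.8}]$.

**Proposition 3.3.** *W.h.p. the following hold.*

*(i) $L'$ has exactly one eigenvalue $\hat\lambda$ within distance $c$ of $\lambda_*$. It equals $\lambda_*+O(d^{-0.9})$ and has a unit eigenvector $\hat u$ with $\|\hat u-\phi\|=O(d^{-0.4})$. Consequently*

$$R(E)=(L'+\hat u\hat u^\top-E)^{-1}$$

*has norm $O(1)$ for $E\in\mathcal W$.*

*(ii) For $E\in\mathcal W$ and $x\in K$ we have $R_{xx}(E)=o(1)$. Put $X_x(E)=1/(1+R_{xx}(E))$. For each $E\in\mathcal W$, all but $o(n)$ vertices satisfy*

$$X_x(E)=1-\frac1{d_x-b}+O(d^{-1.9}).\tag{3.2}$$

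### 3.2 Smoothness at polynomial scales

A cluster feels the rest of the graph through sums of the numbers $X_x$. We must show that these sums behave like continuous random variables.

Call a real random variable *smooth up to $t_0$* if its characteristic function is $o(1)$ uniformly on

$$\mathcal T(t_0)=[d^{1.6},d^{1.9}]\cup[d^{2.1},d^{2.9}]\cup[d^{3.3},t_0].$$

**Proposition 3.4.** *Fix $a<1/2$. W.h.p., for all $E\in\mathcal W$ and both signs, $X_x(E)$ with $x$ uniform in $K_\pm$ is smooth up to $n^a$.*

**Lemma 3.5.** *Let $Y$ be a sum of $\ell\asymp d$ independent variables, all smooth up to $t_0$.*

*(i) If $t_0=d^{2.9}$ or $2d^{3.3}\le t_0\le n$, then*

$$\int_{d^{1.2}\le|t|\le t_0}|\mathbb Ee^{itY}|\,dt\le 1/d.$$

*In (ii) and (iii), let $t_0=n^{a'}$ with $0<a<a'<1$ fixed.*

*(ii) If $\operatorname{Im}\zeta\ge n^{-a}$, then $|\mathbb E(Y-\zeta)^{-1}|\le2d^{1.2}$. Hence $\mathbb P(|Y-y|\le n^{-a})\le n^{-a+o(1)}$ for all real $y$.*

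*(iii) Suppose also that each summand $X$ satisfies*

$$|X-\mathbb EX|\le Cd^{-1.4},\qquad \mathbb P\big(\pm(X-\mathbb EX)\ge cd^{-3/2}\big)\ge c.\tag{3.3}$$

*Then $\mathbb P(|Y-y|\le n^{-a})\ge n^{-a-o(1)}$ whenever $y=\mathbb EY+o(d^{-1/2})$.*

Take $z=\hat\lambda$ in Lemma 2.4 and write $\mathcal M=\mathcal M_0-\Xi$. Here $\Xi_{ee'}=R_{x(e)x(e')}(\hat\lambda)$ for distinct $e,e'\in\mathcal N$, and all other entries of $\Xi$ vanish. Then $\mathcal M_0$ has one diagonal block $\mathcal M_T$ for each cluster $T\subset S$. Put $\omega_T=1+\|\mathcal M_T^{-1}\|\in[1,\infty]$.

**Lemma 3.6 (Wegner estimate).** *Fix $a<1/2$. On an $\mathcal F$-measurable event of probability $1-o(1)$, for all clusters $T\subset S$, distinct $e,e'\in\mathcal N$, and $1\le t\le n^a$,*

$$\mathbb P\big(\omega_T\ge t\mid\mathcal F,x(e),x(e')\big)\le\frac{n^{o(1)}}{t},\qquad \mathbb E\big[\Xi_{ee'}^2+\hat u_{x(e)}^2\mid\mathcal F\big]\le\frac Cn.$$

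### 3.3 Survival and dissolution

If $J>1/2$, then $S$ has far fewer than $\sqrt n$ vertices. Lemma 3.6 makes $\Xi$ negligible in a weighted norm, and $\hat u$ survives when $S$ is put back.

If $J<1/2$, the expected width of the resonance is $n^{-J}$, and we work just below that scale. Put

$$\delta=\frac{\min(I,1-2J)}{100},\qquad \eta=n^{-J-\delta},\qquad G(z)=(L-z)^{-1}.$$

**Proposition 3.7.** *Let $J<1/2$. W.h.p., for every $E$ with $|E-\hat\lambda|\le n^{-J/3}$, all but $o(n)$ vertices $x\in K$ satisfy*

$$|G_{xx}(E+i\eta)-R_{xx}(E)|\le C\eta.\tag{3.4}$$

We then add $s$ new vertices to the graph. With a small but computable probability, they form a cluster tuned to within $\eta$ of $E$. If an eigenvector near $E$ had a large overlap with $\phi$, the resolvent applied to the label vector would be very large at the new vertices. Exchangeability forbids this.

## 4 An example and the remaining cases

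Let $\alpha=3\beta$. Then $\theta_n\equiv nq\pmod1$ and $I=\beta/\beta_0$, where $\beta_0=1/(1-\log2)\approx3.26$.

| Range of $\beta$ | Behaviour |
|---|---|
| $\beta>2+\sqrt3$ | The Fiedler vector recovers $\sigma$ exactly [5]. |
| $\beta>\beta_0$ | The Fiedler vector is close to $\phi$ [5]. |
| $\beta>\beta_0/2$ | Some eigenvector is close to $\phi$, along all $n$. |
| $\beta_0/4<\beta<\beta_0/2$ | The only exceptional value of $nq$ modulo $1$ is $0$. |
| $\beta_0/6<\beta<\beta_0/4$ | The exceptional values are $(j\pm\sqrt{j^2+4})/2$ for $j\in\mathbb Z$. They include the golden ratio. |

Theorem 3.1 leaves open the boundary case $J=1/2$, and the case where $J<1/2$ and $\theta_n$ approaches $\theta$ more slowly than assumed. The heuristic suggests that in part (ii) the vector $\phi$ spreads over $n^{1-2J+o(1)}$ eigenvectors, whereas we prove only a polynomial lower bound. Part (ii) concerns Euclidean overlap and makes no claim about the signs of eigenvectors.

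## 5 Proofs

### 5.1 Proofs for Section 2

**Proof of Lemma 2.1.** Suppose not. Along a subsequence, there are unit vectors $w_n\to w$ with $(\operatorname{diag}(t_n)-A_T)w_n\to0$, and every coordinate of $t_n$ converges in $[-\infty,\infty]$. The vector $w$ vanishes where the limit is infinite. On the remaining forest it is a null vector of $\operatorname{diag}(\nu)-A-\theta$ with $\nu$ integral. Some component of that forest gives $s(\theta)\le|T|$, a contradiction.

For closedness, let $\theta^{(i)}\to\theta$ be eigenvalues for one tree with weights $\nu^{(i)}$, and take $t_i=\nu^{(i)}-\theta^{(i)}$. ∎

**Proof of Lemma 2.2.** By [10, Theorem 5.2], a graph with independent edges of probability $O(\log n/n)$ has $\|A-\mathbb EA\|=O(\sqrt{\log n})$ with probability at least $1-1/n$. Together with the Chernoff bound, this gives item 1.

For item 2, count stars with $j=\lceil\sqrt d\rceil$ leaves in which each leaf's number of neighbours outside the star differs from $d$ by at least $d^{0.9}/2$. Their expected number is at most $n\binom njp^j(2e^{-cd^{0.8}})^j=n^{-\omega(1)}$.

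Now let $|F|\le\log^2n$. By the Chernoff bound, a vertex of $F$ has fewer than $k+C$ neighbours outside $F$ with probability at most $n^{-I+o(1)}$. These events are independent of each other and of the edges inside $F$.

Call $F$ *thin* if it is connected and each of its vertices has fewer than $k$ neighbours outside $F$. For $j\le\log^2n$, the expected number of thin sets of size $j$ is at most

$$\binom nj j^{j-2}p^{j-1}n^{-j(I-o(1))}\le n^{1-j(I-o(1))}.$$

Construct the core by deleting one vertex at a time. At every stage, each component of the deleted set is thin. This proves the last assertion of the lemma.

The first component to exceed size $C_0$ would have at most $1+C_0\max_xd_x\le\log^2n$ vertices. For $C_0\ge3/I$, thin sets in this range of sizes are absent with probability $1-O(n^{-c})$. So clusters have at most $C_0$ vertices, and all vertices of $Z$ have degree less than $k+C_0$.

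Call a vertex of such degree *low*. The expected number of low vertices is at most $n^{1-I+o(1)}$. The expected number of cycles of length at most $C_0$ through a low vertex is at most $n^{-I+o(1)}$. The expected number of subtrees with at most $\log n/\log d$ vertices, $C$ of them low, is at most $n^{2-CI+o(1)}$. Markov's inequality gives items 3 and 4. ∎

**Proof of Lemma 2.3.** Replace these neighbourhoods by any other subsets of $K_\pm$ of the same sizes. The probability of the graph is unchanged. The graph on $K$ is unchanged, and the same sequence of deletions still removes $Z$. So $K$ and $S$ are unchanged. ∎

**Proof of Lemma 2.4.** Given the formula for $w_{V'}$, the second block row says that $f=B^\top w-\gamma$. That formula and the first block row together say that

$$\big(L[S]\oplus(L[V']+\hat u\hat u^\top)-z\big)w=y-Bf.$$

Substituting for $f$ gives the claim. ∎

### 5.2 Proofs for Section 3.1

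The next two lemmas hold on the event of Lemma 2.2, for large $n$ and all $E\in\mathcal W$. Let $D'$ be the degree matrix of the graph on $V'$, and put

$$H=L'+A^*_{V'}=D'-W_{V'},\qquad \Gamma=(H-E)^{-1}.$$

Call $U\subset V'$ *admissible* if every vertex of $U\cap Z$ has all its neighbours in $U$. The set $V'$ is admissible.

**Lemma 5.1.** *If $U$ is admissible, then $\|(H_U-E)^{-1}\|\le C$. The block of this inverse on $U\cap K$ has norm at most $Cd^{-1}\log^2d$.*

*Proof.* Let $F=U\cap K$ and $F'=U\cap Z$. On $K$ we have $D'-E\ge d/\log d$. Hence

$$(H_F-E)^{-1}=(D'_F-E)^{-1}+O(d^{-3/2}\log^2d).$$

Also $\|A^*_{ZV}\|\le Cd\,n^{-I/4}$. Up to $o(1)$ in norm, the Schur complement on $F'$ is therefore

$$(D-A)_{F'}-E-A_{F'F}(D'_F-E)^{-1}A_{FF'}.$$

By items 3 and 4 of Lemma 2.2, the last product has $O(1)$ nonzero off-diagonal entries in each row, and each is $O(\log d/d)$. By item 4, $D'_{xx}=d_x+O(1)$. Item 2 then shows that its diagonal entry at $v$ is $d_v/\mu+o(1)$.

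So, up to $o(1)$, the Schur complement is a direct sum of matrices

$$\operatorname{diag}\big(d_v(1-1/\mu)-E\big)-A_T$$

over trees with $|T|<s$ and $|T|\le C_0$. If a diagonal entry stays bounded, then $d_v=b+O(1)$ and the entry equals $d_v-\theta_n+o(1)$. There are finitely many possible trees, so Lemma 2.1 bounds all the inverses uniformly. Block inversion and $\|W\|\le C\sqrt d$ give both claims. ∎

For $x\in K$, let $U_j=U_j(x)$ be the set of vertices joined to $x$ by a path in $V'$ that uses at most $j$ edges with both ends in $K$.

**Lemma 5.2.** *Let $x\in K$ and $0\le r\le\log n/(2\log d)$. Then $U_r$ lies within distance $r+C$ of $x$, so $|U_r|\le n^{o(1)}d^r$. The number*

$$g_r(x)=\big(L'_{U_r}+1_x1_x^\top-E\big)^{-1}_{xx}$$

*is well defined and is $O(d^{-1}\log^2d)$. Moreover,*

$$\sum_{y\notin U_r}\Gamma_{xy}^2\le n^{o(1)}d^{-r},\qquad \Big|\frac1{1+\Gamma_{xx}}-\big(1-g_r(x)\big)\Big|\le n^{o(1)}d^{-r}.\tag{5.1}$$

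*Proof.* The first assertion follows by applying item 4 of Lemma 2.2 to initial segments of paths.

Every edge in $V'$ that leaves $U_j$ has both ends in $K$ and starts outside $U_{j-1}$. So $U_j$, $V'\setminus U_j$ and $U_r\setminus U_j$ are admissible. Let $U$ be $V'$ or $U_r$, and put

$$w=(H_U-E)^{-1}1_x,\qquad y_j=W_{V'\setminus U_j,\,U_j}\,w_{U_j},\qquad \varepsilon=d\sqrt{|U_r|/n}.$$

Since $d^r\le\sqrt n$, we have $\varepsilon\le n^{o(1)}d^{-r/2}$. Restricting the equation for $w$ gives

$$w_{U\setminus U_j}=(H_{U\setminus U_j}-E)^{-1}(y_j)_{U\setminus U_j}.\tag{5.2}$$

On blocks containing no edges we have $W=-A^*$, and $\|A^*_{VU_r}\|\le C\varepsilon$. Hence

$$\|(y_j)_Z\|\le C\varepsilon,\qquad \|y_j\|\le C\sqrt d\,\|w_{K\setminus U_{j-1}}\|+C\varepsilon.$$

With (5.2) and Lemma 5.1, this gives

$$\|y_j\|\le Cd^{-1/2}(\log^2d)\,\|y_{j-1}\|+C\sqrt d\,\varepsilon.$$

Iterating from $\|y_0\|\le C\sqrt d$, we get $\|y_r\|\le n^{o(1)}d^{-r/2}$. For $U=V'$, equation (5.2) now gives the first bound in (5.1).

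For $U=U_r$ we have $(H-E)w=1_x-y_r$. Therefore

$$|w_x-\Gamma_{xx}|=|\langle\Gamma1_x,y_r\rangle|\le n^{o(1)}d^{-r}.$$

Finally, $\|H_{U_r}-L'_{U_r}\|\le Cd|U_r|/n\le n^{-1/2+o(1)}$. The remaining claims follow from Lemma 5.1 and the rank-one formula $1-g_r(x)=1/\big(1+(L'_{U_r}-E)^{-1}_{xx}\big)$. ∎

**Proof of Proposition 3.3.** (i) By Lemma 5.1, $H$ has no eigenvalue within $c$ of $\lambda_*$. Since $L'\mathbf 1=0$, adding $\frac dn\mathbf 1\mathbf 1^\top$ to $L'$ does not change its spectrum near $\lambda_*$. The resulting matrix differs from $H$ by rank one. So $L'$ has at most one eigenvalue there, and it remains to find an approximate eigenvector.

We have $\mathbb EL=d-A^*$. Put

$$\Delta=L-\mathbb EL=D-d-W=\sum_{x<y}(A_{xy}-\mathbb EA_{xy})(1_x-1_y)(1_x-1_y)^\top,$$

and $m_j=\langle\phi,\Delta^j\phi\rangle$. Expanding gives $\mathbb Em_1=0$, $\mathbb Em_2=2b(1-q)$ and $\mathbb Em_3=O(d)$.

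Each term of $m_j$ has coefficient $O(1/n)$ and involves a connected set of vertex pairs. Two terms are correlated only if they share a pair. Their union then has $i\le6$ pairs on at most $i+1$ vertices, and their covariance is $O(p^i/n^2)$. Hence $\operatorname{Var}m_j=O(d^6/n)$ for $j\le3$.

Define

$$\varphi_0=\phi,\qquad \varphi_j=-\frac{(1-\phi\phi^\top)\Delta\varphi_{j-1}}{d-\lambda_*},\qquad \varphi=\sum_{j=0}^3\varphi_j.$$

Then $\|\varphi_j\|_\infty\le Cn^{-1/2}$. W.h.p. at most $nd^{-10}$ vertices have $|d_x-d|>d^{0.51}$. So $\|\Delta\varphi_j\|\le Cd^{0.51}\|\varphi_j\|+Cd^{-4}$, and $\|\varphi_j\|=O(d^{-0.49j})$.

For $j\ge1$, the vector $\varphi_j$ is orthogonal to $\mathbf 1$ and $\phi$. Thus

$$(L-\lambda_*)\varphi=\Big(2\rho+\sum_{j=0}^2\langle\phi,\Delta\varphi_j\rangle\Big)\phi+\Delta\varphi_3.$$

By the moment estimates, the bracket is $2\rho-2b/(\mu+2\rho)+O(1/d)=O(1/d)$. The last term is $O(d^{-0.96})$. Passing to $L'$ and $\varphi_{V'}$ changes $O(d|Z|)$ coordinates of the residual, each by $O(d/\sqrt n)$. The residual bound of Section 2.3 gives (i).

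(ii) Row $x$ of the equation defining $R$ gives $(D'_{xx}-E)R_{xx}=O(\sqrt d)$. So $R_{xx}=o(1)$ on $K$. The matrix $R-\Gamma$ has rank at most $3$ and norm $O(1)$, whence

$$\|R-\Gamma\|_F+\sum_x|R_{xx}-\Gamma_{xx}|=O(1).\tag{5.3}$$

All but $o(n)$ vertices $x$ lie in $K$, have no neighbour in $Z$, and satisfy $|d_x-d|\le d^{0.6}$. For such $x$, put $y=W_{V'}1_x$. Then $(H-E)1_x=(d_x-E)1_x-y$, so

$$\Gamma_{xx}=\frac1{d_x-E}+\frac{y_x+y^\top\Gamma y}{(d_x-E)^2}.$$

Here $y=A1_x+O(d/\sqrt n)$ in norm, and $A1_x$ is supported in $K$. By Lemma 5.1, the last numerator is $O(\log^2d)$. Together with (5.3), this gives (3.2). ∎

### 5.3 Proofs for Section 3.2

**Proof of Lemma 3.5.** (i) Every characteristic function $\chi$ satisfies $1-|\chi(jt)|\le j^2(1-|\chi(t)|)$ for integers $j\ge1$. If $d^{1.2}\le t\le\min(t_0,d^{3.3})$, then $jt\in\mathcal T(t_0)$ for some $j\le2d^{0.4}$. So each summand has $|\chi(t)|\le1-d^{-0.8}/8$, and $|\mathbb Ee^{itY}|\le e^{-cd^{0.2}}$. For $d^{3.3}\le t\le t_0$ we have $|\mathbb Ee^{itY}|\le o(1)^\ell\le n^{-3}$.

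(ii) Write $(Y-\zeta)^{-1}=i\int_0^\infty e^{-it(Y-\zeta)}dt$ and split the integral at $d^{1.2}$ and $t_0$. The second claim follows by taking imaginary parts at $\zeta=y+in^{-a}$.

(iii) Suppose $|y-\mathbb EY|\le\varepsilon_nd^{-1/2}$ with $\varepsilon_n\to0$. Reveal the first $\lceil\varepsilon_nd/c\rceil$ summands one by one. Require each to move the conditional mean of $Y$ by at least $cd^{-3/2}$ in the direction of $y$. By (3.3), this has probability at least $n^{-o(1)}$, and it leaves the conditional mean within $Cd^{-1.4}$ of $y$. Condition on such an outcome.

The conditional standard deviation $\varsigma$ satisfies $c/d\le\varsigma\le Cd^{-0.9}$, so now $y-\mathbb EY=o(\varsigma)$. For $|t|\le d^{1.2}$, Taylor's formula gives

$$\mathbb Ee^{it(Y-\mathbb EY)}=\exp\big(-\tfrac12\varsigma^2t^2(1+O(d^{-0.2}))\big).$$

Use the Selberg minorant $\varrho(x)=\sin^2(\pi x)/(\pi^2x^2(1-x^2))$ of the indicator of $[-1,1]$. Its integral is $1$, and its Fourier transform is supported in $[-2\pi,2\pi]$. With $\tau=n^{-a}$, part (i) and dominated convergence give

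$$\mathbb P(|Y-y|\le\tau)\ge\frac\tau{2\pi}\int\hat\varrho(\tau t)\,\mathbb Ee^{it(Y-y)}dt=\frac{(1+o(1))\tau}{\sqrt{2\pi}\,\varsigma}\ge\tau.\qquad∎$$

**Proof of Proposition 3.4.** Fix $a<a'<1/2$, and let $r=\lfloor a'\log n/\log d\rfloor$.

*Step 1: passage to a tree.* On the event of Lemma 2.2, $Z$ is the set removed by $C_0$ rounds of simultaneously deleting all vertices of current degree below $k$. Use this as the definition of $Z$ in any locally finite rooted graph. Define $S$, $U_j$ and $g_j$ at the root from it, as before.

Call $g_j$ *regular* if the root is outside $Z$, the set $U_j$ lies within distance $j+C$ of the root, the defining matrix is invertible, and $|g_j|\le d^{-1}\log^3d$. Set $g_j=0$ otherwise. Then regularity and the value of $g_j$ depend only on the ball of radius $j+C'$, for a constant $C'$.

Sample $\lceil\log^2n\rceil$ independent uniform vertices of $V_\pm$, and explore their balls of radius $r+C'$. With probability $1-O(n^{-c})$, this takes at most $n^{a'+o(1)}$ steps. Each step can be coupled to a Poisson($d$) number of new vertices with error $n^{a'-1+o(1)}$. So, with probability $1-O(n^{-c})$, the balls agree with those of independent Poisson($d$) Galton–Watson trees. By Lemma 5.2, all of $g_0,\dots,g_r$ are regular on such a tree with probability $1-O(n^{-c})$.

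Fix $E\in\mathcal W$, and let $N$ be the number of children of the root. With probability $1-O(n^{-c})$, every vertex within distance $C_0+1$ of the root has between $b+\mu/2$ and $2d$ children. Then $Z$ and $S$ are the unions of the corresponding sets of the $N$ subtrees. Schur's formula gives, with probability $1-O(n^{-c})$,

$$g_j=\Big(1-E+\sum_{i=1}^N\big(1-g_{j-1}^{(i)}\big)\Big)^{-1}\qquad(1\le j\le r),\tag{5.4}$$

where the $g^{(i)}_{j-1}$ are independent copies of $g_{j-1}$.

On this event $g_j=1/(N-b+O(\log^3d))$. By modifying $g_j$ on an event of probability $O(n^{-c})$, we may assume for $j\ge1$ that $|g_j|\le3/\mu$. Then $\operatorname{Var}g_j=O(d^{-3})$. We claim that

$$|\mathbb Ee^{itg_j}|\le d^{-0.03}\quad\text{on }\mathcal T(t_j),\qquad t_j=d^{1.9j-0.9},\quad 2\le j\le r.\tag{5.5}$$

*Step 2: the first two intervals.* Let $j\ge2$ and $t\le d^{2.9}$. Replace every $g^{(i)}_{j-1}$ in (5.4) by its mean $\bar g$. This changes the denominator by $O(1/d)$ in $L^2$. Hence

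$$\mathbb Ee^{itg_j}=\mathbb Ee^{iF(N)}+O(d^{-0.1}),\qquad F(y)=\frac{t}{1-E+(1-\bar g)y},$$

where we restrict to $|N-d|\le d^{0.51}$. In this range, $F'$ is monotone, $|F'|\asymp t/d^2$, and $|F''|\asymp t/d^3$.

We use two classical estimates [8, Theorems 2.1 and 2.2] for $\sum e^{iF(y)}$ over the integers in an interval of length $\ell$:

- the sum is $O(1/\Lambda)$ if $F'$ is monotone and $\Lambda\le|F'|\le\pi$;
- the sum is $O(\ell\Lambda^{1/2}+\Lambda^{-1/2})$ if $|F''|\asymp\Lambda$.

The first applies for $t\in[d^{1.6},d^{1.9}]$ and the second for $t\in[d^{2.1},d^{2.9}]$. In both cases, all partial sums are $O(d^{0.46})$. The Poisson weights are unimodal with maximum $O(d^{-1/2})$. Summation by parts gives $|\mathbb Ee^{itg_j}|=O(d^{-0.04})$. In particular, (5.5) holds for $j=2$.

*Step 3: the third interval.* Assume (5.5) for $j$, and let $d^{3.3}\le t\le t_{j+1}=d^{1.9}t_j$. Condition on $N$ with $|N-d|\le d^{0.6}$. The denominator $Y$ in the recursion for $g_{j+1}$ lies in $N-b+[-C,C]$. Multiply $e^{it/y}$ by a translate of a fixed smooth cutoff that equals $1$ on this interval. Call the product $\Phi(y)$, and note that $|\hat\Phi|\le C$.

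We have $d^{1.3}\le t/d^2\le d^{-0.1}t_j$. So if $|\tau|\le d^{1.2}$ or $|\tau|\ge t_j$, the phase $t/y-\tau y$ has derivative of order $|\tau|+t/d^2$, and its higher derivatives are $O(t/d^2)$. Two integrations by parts give $|\hat\Phi(\tau)|\le C(|\tau|+t/d^2)^{-2}$ there. Lemma 3.5(i) covers the remaining $\tau$. Therefore

$$|\mathbb E[\Phi(Y)\mid N]|\le\int|\hat\Phi(\tau)|\,\big|\mathbb E[e^{i\tau Y}\mid N]\big|\,d\tau\le Cd^2/t+C/d.$$

The constants do not depend on $j$, so (5.5) follows by induction.

*Step 4: return to the graph.* Note that $t_r\ge n^a$. The functions $X_x(E)$ are bounded and $O(1)$-Lipschitz in $E$. So it suffices to treat $(E,t)$ in a grid of spacing $1/n$. By (5.1) and (5.3), replacing $X_x$ by $1-g_r(x)$ changes the average of $e^{itX_x}$ over $K_\pm$ by $o(1)$.

Fix $\varepsilon>0$. By (5.5) and Hoeffding's inequality, w.h.p. the average of $e^{itg_r}$ over the $\lceil\log^2n\rceil$ independent trees has modulus at most $\varepsilon$ at every grid point. By the coupling, the same holds for the sampled vertices. If the average over $K_\pm$ had modulus above $2\varepsilon$ at some grid point, the sample would detect this with conditional probability $1-o(1)$. So that event has probability $o(1)$. ∎

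**Proof of Lemma 3.6.** Take the event on which clusters have at most $C_0$ vertices, $|K_\pm|\ge n/3$, Proposition 3.3(i) holds, $R_{xx}=o(1)$ on $K$, and Proposition 3.4 holds with an exponent $a'\in(a,1/2)$. This event is $\mathcal F$-measurable. The second-moment bounds follow from Lemma 2.3, $\|R\|_F^2\le Cn$ and $\|\hat u\|=1$.

Eliminating the edge variables gives $\omega_T\le Cd(1+\|M_T^{-1}\|)$, where

$$M_T=L[T]-\hat\lambda+\operatorname{diag}(Y_v),\qquad Y_v=\sum_{e\ni v}X_{x(e)}(\hat\lambda).$$

Given two endpoints, the law of the other endpoints at $T$ has density at most $2$ with respect to independent uniform sampling. So we may assume that they are independent.

Let $n^{-a}\le\tau\le1$. Vertices with $d_v<b/2$ have $(M_T)_{vv}\le-b/3$. Hence a unit eigenvector with eigenvalue in $[-\tau,\tau]$ has at least half of its mass on the other vertices. It follows that

$$\mathbb P(\|M_T^{-1}\|\ge1/\tau)\le4\tau\sum_{v:\,d_v\ge b/2}\mathbb E\operatorname{Im}(M_T-i\tau)^{-1}_{vv}.$$

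By Schur's formula, $(M_T-i\tau)^{-1}_{vv}=(Y_v-\zeta)^{-1}$, where $\zeta$ is independent of $Y_v$ and $\operatorname{Im}\zeta\ge\tau$. Lemma 3.5(ii) bounds the right side by $Cd^{1.2}\tau$. ∎

### 5.4 Proofs for Section 3.3

Write $\tilde L=L+\hat u\hat u^\top$. On the event of Lemma 2.2, the matrices $P$, $Q$ and $B$ have norm $O(\sqrt d)$.

#### Survival

**Proof of Theorem 3.1(i).** If $S$ is empty, apply Proposition 3.3. In general, choose $\varepsilon\in(0,1/6)$ so that w.h.p. $|S|+|\mathcal N|\le n^{1/2-3\varepsilon}$. Put $a=1/2-2\varepsilon$ and $\bar\omega_T=\min(\omega_T,n^a)$.

By Lemma 3.6 and a union bound, w.h.p. $\bar\omega_T=\omega_T$ for all $T$. Given $\mathcal F$ and any two endpoints, the $\bar\omega_T$ are independent. Their means are at most $n^{o(1)}$ and their second moments are at most $n^{a+o(1)}$.

Let $\Omega$ be the diagonal matrix with entry $\bar\omega_T^{1/2}$ at the vertices and cut edges of $T$. Then

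$$\mathbb E\big[\|\Omega\Xi\Omega\|_F^2\mid\mathcal F\big]\le n^{-1+o(1)}\big(|\mathcal N|^2+|\mathcal N|n^a\big)=o(1),$$

$$\mathbb E\big[\|\Omega P^\top\hat u\|^2\mid\mathcal F\big]\le n^{-1+o(1)}|\mathcal N|=o(n^{-1/2}).$$

So w.h.p. $\|\Omega\Xi\Omega\|\le1/2$, $\|\Omega P^\top\hat u\|^2\le n^{-1/2}$ and $\|(\Omega\mathcal M_0\Omega)^{-1}\|\le1$. Consequently

$$\mathcal M^{-1}=\Omega\mathcal A\Omega\quad\text{with}\quad\|\mathcal A\|\le2.$$

Lemma 2.4 now gives $\|(\tilde L-\hat\lambda)^{-1}\|\le n^{a+o(1)}$. Hence $L$ has at most one eigenvalue, counted with multiplicity, within $n^{-1/2+\varepsilon}$ of $\hat\lambda$.

Let $w=(\tilde L-\hat\lambda)^{-1}\hat u$. Since $R(\hat\lambda)\hat u=\hat u$, Lemma 2.4 gives

$$(w_S,f)=\mathcal M^{-1}(0,P^\top\hat u),\qquad w_{V'}=\hat u+RPf.$$

Therefore $\|w-\hat u\|\le n^{a/2-1/4+o(1)}=n^{-\varepsilon+o(1)}$. Moreover,

$$\|(L-\hat\lambda)w\|=|1-\langle\hat u,w\rangle|=|\langle P^\top\hat u,f\rangle|\le2n^{-1/2}.$$

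So $L$ has exactly one eigenvalue in that interval. Its unit eigenvector is, up to sign, within $n^{-\varepsilon+o(1)}$ of $\hat u$. Proposition 3.3 completes the proof. ∎

#### Dissolution

**Proof of Proposition 3.7.** Let $z=E+i\eta$ and $\tilde G=(\tilde L-z)^{-1}$. The matrix $G-\tilde G$ has rank one, so $\sum_x|G_{xx}-\tilde G_{xx}|\le2/\eta$. At most $2\eta^{-2}=o(n)$ of these terms exceed $\eta$. It therefore suffices to treat $\tilde G$.

Call a cluster $T\subset S$ and its cut edges *good* if $\omega_T\le n^{J/12}$ and the columns of $\Xi$ belonging to $T$ have Frobenius norm at most $n^{-J/3}$. This notion does not depend on $E$. By (3.1), Lemma 3.6 and Markov's inequality, w.h.p. at most $n^{1-J-J/12+o(1)}$ edges are not good.

For a good edge $e$, put $(w_S,f)=\mathcal M_0^{-1}(0,1_e)$ and $w_{V'}=R(\hat\lambda)Pf$. Then $\|w\|\le n^{J/12+o(1)}$, and Lemma 2.4 gives $(\tilde L-\hat\lambda)w=B1_e-B\Xi f$. Thus

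$$\|\tilde GB1_e\|=\big\|w+(z-\hat\lambda)\tilde Gw+\tilde GB\Xi f\big\|\le n^{-J/4+o(1)}/\eta.\tag{5.6}$$

For $x\in K$, put $\psi=R(E)1_x$ and $\gamma=B^\top\psi$, so that $\gamma_e=-R_{x,x(e)}(E)$. Then $(\tilde L-z)\psi=1_x+y$ with $y=B\gamma-i\eta\psi$. Since $\tilde G$ is symmetric, $\tilde G_{xx}=\psi_x-\psi^\top y+y^\top\tilde Gy$. Hence

$$|\tilde G_{xx}-R_{xx}(E)|\le C\eta+\|\gamma\|^2+\big(\|B\gamma\|+C\eta\big)\|\tilde GB\gamma\|.\tag{5.7}$$

Choose radii with $d^{r_-}=n^{J-\delta+o(1)}$ and $d^{r_+}=n^{J+6\delta+o(1)}$. Both are allowed in Lemma 5.2. Call $e$ *near* $x$ if $x\in U_{r_+}(x(e))$, and *far* otherwise.

Counting with (3.1) and Lemma 5.2 shows that all but $o(n)$ vertices $x$ have three properties:

- $x$ lies in none of the sets $U_{r_-}(x(e))$;
- every edge near $x$ is good (here we use $6\delta<J/12$);
- at most $n^{6\delta+o(1)}$ edges are near $x$.

Sum the first bound of (5.1) over the endpoints $x(e)$, and use (5.3) and $2J+6\delta<1$. By Markov's inequality, all but $o(n)$ of these vertices also satisfy

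$$\|\gamma\|^2\le n^{-2J+\delta+o(1)},\qquad \sum_{e\text{ far}}\gamma_e^2\le n^{-2J-6\delta+o(1)}.$$

Apply (5.6) and the Cauchy–Schwarz inequality to the near edges, and $\|\tilde G\|\le1/\eta$ to the far ones. This gives

$$\|\tilde GB\gamma\|\le\frac{n^{o(1)}}\eta\Big(n^{-J/4}\,n^{3\delta}\,n^{-J+\delta/2}+n^{-J-3\delta}\Big)\le n^{-2\delta+o(1)}.$$

The right side of (5.7) is therefore $C\eta+n^{-J-3\delta/2+o(1)}=O(\eta)$. ∎

**Proof of Theorem 3.1(ii).** Put $\kappa=n^{-\delta/3}$. Let $\mathcal B$ be the event that $L$ has a unit eigenvector $u$, with eigenvalue $\lambda$, such that

$$\langle u,\phi\rangle^2\ge\kappa,\qquad|\lambda-\hat\lambda|\le\tfrac12n^{-J/3}.$$

It suffices to prove that $\mathbb P(\mathcal B)\to0$. Indeed, (3.1) and Lemma 3.6 give w.h.p.

$$\|(L-\hat\lambda)\hat u\|=\|BP^\top\hat u\|\le n^{-J/2+o(1)}.$$

So the spectral projection of $\phi$ outside the window above has norm $O(d^{-0.4})$. A span of $n^{\delta/6}$ eigenvectors has an orthonormal basis of eigenvectors. Off $\mathcal B$, the basis vectors inside the window carry squared norm at most $\kappa n^{\delta/6}=n^{-\delta/6}$.

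Intersect $\mathcal B$ with the events of Lemma 2.2 and Propositions 3.3, 3.4 and 3.7. Also require the empirical laws of $(d_x-d)/\sqrt d$ on $V_\pm$ to be within $o(1)$ of the standard normal law. This holds w.h.p. by the central limit theorem and Chebyshev's inequality.

In Steps 1–3, fix a graph in this intersection, and fix $E$ with $|E-\lambda|\le\eta$. Put

$$z=E+i\eta,\qquad G=G(z),\qquad m=\phi^\top G\phi,\qquad h=G\sigma.$$

Then

$$|m|\ge\frac{\kappa}{2\eta},\qquad \|h\|^2=\frac{n\operatorname{Im}m}{\eta}\le\frac{2n|m|^2}{\kappa}.\tag{5.8}$$

*Step 1: typical entries of $h$.* Since $h\perp\mathbf 1$, we have

$$(D-z)h=(1+\mu m)\sigma+Wh.\tag{5.9}$$

Let $F_j$ be the set of vertices at distance more than $j$ from $Z$. Choose $r$ with $d^r=n^{I/4+o(1)}$, so that $|V\setminus F_r|\le n^{1-I/4+o(1)}$. No edge joins $F_j$ to $V\setminus F_{j-1}$. Hence, for $1\le j\le r$,

$$\|(Wh)_{F_j}\|\le C\sqrt d\,\|h_{F_{j-1}}\|+n^{-I/8+o(1)}\|h\|.$$

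The last term is $o(\sqrt n|m|)$ by (5.8). Since $|d_x-z|\ge d/\log d$ on $K$, equation (5.9) gives

$$\|h_{F_j}\|\le C\sqrt n\,|m|\log d+Cd^{-1/2}(\log d)\,\|h_{F_{j-1}}\|.$$

Iterating, we find $\|h_{F_{r-1}}\|\le C\sqrt n|m|\log d$, and so $\|(Wh)_{F_r}\|\le C\sqrt{dn}\,|m|\log d$. By (5.9), all but $o(n)$ vertices satisfy

$$|d_x-d|\le d^{0.6},\qquad h_x=m\,(\sigma_x+o(1)).\tag{5.10}$$

Let $\mathcal R$ be the set of $x\in K$ satisfying (3.2), (3.4) and (5.10). It misses only $o(n)$ vertices. So, for $x$ uniform in $\mathcal R\cap V_\pm$, the variable $X_x=X_x(E)$ is smooth up to $n^{J+2\delta}$. On $\mathcal R$ we have

$$X_x=1-\frac1\mu+\frac{d_x-d}{\mu^2}+O(d^{-1.8}).$$

The normal approximation then gives (3.3). Since $\sum_x(d_x-d)^2=\|W\mathbf 1\|^2\le Cnd$, it also gives $\mathbb EX_x=1-1/\mu+o(d^{-3/2})$.

*Step 2: adding a tuned cluster.* Choose a tree $T$ on $s$ vertices, labelled $1,\dots,s$, and integer weights $\nu$ such that

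$$M_*=\operatorname{diag}(\nu)-A_T-\theta$$

is singular. By the minimality of $s$, deleting row and column $1$ leaves an invertible matrix. So $M_*$ has a null vector $\xi$ with $\xi_1=1$, and its Schur complement at vertex $1$ is zero.

Add $s$ new vertices to the graph, with labels satisfying $\sigma_v\xi_v\ge0$. Join them to each other and to $V$ independently, with the same probabilities $p$ and $q$. Let $L^+$ and $\sigma^+$ be the Laplacian and label vector of the enlarged graph, and put $h^+=(L^+-z)^{-1}\sigma^+$.

Write $\theta_n=j_n+\theta+o(d^{-1/2})$ with $j_n\in\mathbb Z$, and put

$$\ell_v=j_n+\nu_v-\deg_T(v)=b+O(1).$$

Let $\mathcal E$ be the event that the new vertices induce $T$, and that each $v$ has exactly $\ell_v$ neighbours in $V$, of which $\lfloor\alpha\ell_v/(\alpha+\beta)\rfloor$ share its label. Stirling's formula gives

$$\mathbb P(\mathcal E)=p^{s-1}n^{-sI+o(1)}=n^{1-s-J+o(1)}.$$

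Given $\mathcal E$, all these neighbours lie in $\mathcal R$ with probability $(1-o(1))^{O(d)}=n^{-o(1)}$. Condition on this as well. We may sample the endpoints independently, because we shall require them to be distinct and need only a lower bound.

Let $Y_v$ be the sum of $X_x$ over the neighbours $x\in V$ of $v$, and put $M=L[T]-E+\operatorname{diag}(Y_v)$. We have $\mathbb EY_v=\ell_v-\rho+o(d^{-1/2})$ and $E=\lambda_*+o(d^{-1/2})$. Therefore

$$\mathbb EM=M_*+o(d^{-1/2}).$$

By Chebyshev's inequality, $|Y_v-\mathbb EY_v|\le d^{-0.8}$ for all $v\ne1$ with probability $1-o(1)$. In that case the Schur complement of $M$ at vertex $1$ is $Y_1-y_*$, where $y_*=\mathbb EY_1+o(d^{-1/2})$ depends only on the other $Y_v$. Call the cluster *tuned* if, in addition, $|Y_1-y_*|\le\eta$. By Lemma 3.5(iii), this has probability at least $\eta n^{-o(1)}$.

Call a pair of endpoints $x,y$ *bad* if $x=y$ or $|G_{xy}|>\eta$. For $x\in\mathcal R$, the bound (3.4) gives $\sum_y|G_{xy}|^2=\operatorname{Im}G_{xx}/\eta\le C$. So a given pair is bad with probability $O(1/(n\eta^2))=O(n^{-c})$.

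Given that pair, the cluster is tuned with probability at most $\eta n^{o(1)}$, by Lemma 3.5(ii). There are $O(d^2)$ pairs. Hence, with probability at least $\eta n^{-o(1)}$, the cluster is tuned and no pair is bad.

*Step 3: the response of the cluster.* On this event, apply Lemma 2.4 to the partition $T\sqcup V$ of the enlarged graph, with $\hat u=0$. For its incidence matrices $P$ and $Q$,

$$\mathcal X:=(1+P^\top GP)^{-1}=\operatorname{diag}(X_{x(e)})+O(d\eta).$$

Eliminating $f$ and using (5.10) gives

$$\big(M+O(d^2\eta)\big)h_T^+=\sigma_T+Q\mathcal XP^\top h=m\,\frac{b\mu}{d}\,\big(\sigma_T+o(1)\big).$$

Now eliminate the vertices other than $1$. The coefficient of $h_1^+$ becomes $O(d^2\eta)$. The right side becomes $m\frac{b\mu}d(\langle\xi,\sigma_T\rangle+o(1))$, and $\langle\xi,\sigma_T\rangle\ge1$. By (5.8),

$$|h_1^+|\ge\kappa\,\eta^{-2}n^{-o(1)}.$$

Multiply the probabilities from Step 2, integrate over $|E-\lambda|\le\eta$, and average over the original graph. We obtain

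$$\int_{\mathbb R}\mathbb E\big[|h_1^+(E+i\eta)|^2;\mathcal E\big]\,dE\ge\big(\mathbb P(\mathcal B)-o(1)\big)\,n^{1-s-J-o(1)}\kappa^2\eta^{-2}.\tag{5.11}$$

*Step 4: exchangeability.* The law of the enlarged graph is invariant under permutations that preserve labels. There are at least $cn^s$ ordered $s$-tuples of distinct vertices with the labels of $T$. If the analogue of $\mathcal E$ holds for a tuple, then the tuple spans a copy of $T$ and all its degrees are at most $2b$. So each vertex is the first entry of at most $(2b)^{s-1}$ such tuples. Hence

$$\mathbb E\big[|h_1^+|^2;\mathcal E\big]\le n^{-s+o(1)}\,\mathbb E\|h^+\|^2.$$

The spectral theorem gives $\int_{\mathbb R}\|h^+\|^2dE=\pi(n+s)/\eta$. So the left side of (5.11) is at most $n^{1-s+o(1)}/\eta$. Comparing the two bounds,

$$\mathbb P(\mathcal B)\le o(1)+n^{J+o(1)}\eta\,\kappa^{-2}=o(1)+n^{-\delta/3+o(1)}.\qquad∎$$

**Proof of Corollary 3.2.** If $I>1/2$, then $J>1/2$ for every $\theta$. Every sequence of sizes has a subsequence along which $\theta_n$ converges modulo $1$, so $\mathrm{ov}_n\to1$.

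We have $\theta_n\to\infty$ and $\theta_{n+2}-\theta_n=O(1/n)$. So every $\theta$ is approached modulo $1$ at rate $O(1/n)$ along some sequence. Taking $\theta=0$ completes (i). Part (iii) follows from Theorem 3.1 and Section 2.1, since $I$ can be made arbitrarily small.

For (ii), let $\Theta=\{\theta\in\mathbb R/\mathbb Z:s(\theta)I\le1/2\}$. This set is countable, and it is closed by Lemma 2.1. Its $\varepsilon$-neighbourhood $\Theta_\varepsilon$ is thus a finite union of arcs whose total length tends to $0$ with $\varepsilon$.

Since $\theta_n=\beta\log n-\rho$, the sizes $n$ with $\theta_n\in\Theta_\varepsilon$ have upper density at most $C|\Theta_\varepsilon|$. Along the other sizes, $\mathrm{ov}_n\to1$ by compactness and Theorem 3.1(i). Letting $\varepsilon$ tend to $0$ sufficiently slowly with $n$ gives a set of density one. ∎
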